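# Learning-Augmented Online Portfolio Selection: The Price of Ordinal Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Among online portfolios on $m$ assets that never fall below the geometric mean (GM), one policy is known to be the richest on every return sequence when it receives exact forecasts. We ask how much of its wealth can be kept when a forecast only ranks the assets. The answer is a fraction $(4+o(1))/\ln^2 m$, where the previous guarantee for rankings was $1/m$. A parameter-free GM-robust policy keeps at least $4/(\ln m+10)^2$ on every sequence and at every horizon, and no policy improves the constant $4$. We also determine, up to a factor $O(\ln^2 m)$, the value of every tier list that names the best and the worst asset, and the value of partially accurate rankings. About $\ln m$ well-placed tiers match a full ranking up to a constant, whereas deciles lose a factor of order $\sqrt m$.

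## 1 Introduction

In learning-augmented online portfolio selection (OPS), an investor receives a forecast before each rebalancing. The investor must stay above a wealth floor whatever the forecasts say, and should earn as much as possible when they are right. For the GM floor in frictionless markets, Zhang, Zhao and Zomaya [1] showed that a greedy policy, $\mathrm{MOP}_{\mathrm{GM}}$, is best on all return sequences at once. We call its wealth under exact forecasts the *envelope*. To reach it, $\mathrm{MOP}_{\mathrm{GM}}$ needs the next return vector up to a positive affine map, so it must be told by how much each asset beats the others. Many forecasting systems are trained only to put the assets in order [2; 3]. This raises a question:

*How much of the envelope survives when the forecast is only a ranking?*

Without a floor nothing is lost, because the investor buys the top asset. With the floor, every bet is financed by the surplus over GM, and the best bet depends on magnitudes. If one asset stands out, the surplus should go to that asset. If half of the market beats the other half, it should pay for a broad tilt. Both situations can produce the same ranking, and a wrong choice reduces the surplus available for all later bets.

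**Related work.** GM appears as a lower bound on wealth in Cover's universal portfolio [4], and side information was added to that model in [5]. The closest results to ours are those of [1] and of its predecessor [6]. The RAM policy of [6] takes rankings, is GM-robust, and earns at least $1/m$ of the offline optimum when the rankings are correct. It therefore earns at least $1/m$ of the envelope, which is the best earlier guarantee we know. On NYSE data, [1, Table 4] finds RAM at $1/m$ of the optimum and the envelope up to about $2.4$ times higher. That comparison leaves open whether the gap is due to the policy or to the information it receives.

Almgren and Chriss [7] build single-period portfolios from ordering information. The worst-case loss from replacing cardinal by ordinal information is called distortion in social choice [8; 9], and permutation predictions have been studied in scheduling [10]. Our construction borrows the idea of serving many objectives at once through majorization [11], and the least upper bound in the majorization order [12]. The curve describing that upper bound is the one used in Berk–Jones–Owen confidence bands [13; 14].

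**Contribution.** Let $\rho_m$ be the largest fraction of the envelope that a GM-robust policy can guarantee from correct rankings. We prove

$$\frac{4}{(\ln m+10)^2}\;\le\;\rho_m\;\le\;\frac{4}{\ln^2 m}\left(1+O\!\left(\frac{\ln\ln m}{\ln m}\right)\right). \tag{1}$$

The lower bound exceeds $1/m$ from $m=49$ on. It is attained by a policy that forms the least vector majorizing every position open to the envelope, and shrinks it toward the uniform position until it is safe. As a consequence, if the best return is never more than $\Lambda$ mean absolute deviations above the average, rankings secure a fraction of order $1/(\Lambda\ln m)^2$ of the offline optimum itself.

We then weaken the advice. For tier lists, one explicit parameter of the tier sizes determines the optimal fraction up to $O(\ln^2m)$. For rankings that find the winner and capture a share $\eta$ of every top-$k$ excess return, the additional loss is quadratic in $\eta$, up to the same factor.

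## 2 Preliminary

**Why the envelope?** A GM-robust policy must start from the uniform portfolio. One very large first return therefore holds every such policy to about $1/m$ of the offline optimum, whatever its advice. So the worst-case ratio to the optimum cannot distinguish kinds of advice. The envelope obeys the same floor as our investor and differs only in its information.

**Portfolio basics.** There are $m\ge3$ assets and trading is frictionless. Put $L=\ln m$. For a vector $\mathbf w$ write $\langle\mathbf w\rangle=\frac1m\sum_jw_j$. Products and functions of vectors act coordinatewise, scalars stand for constant vectors, and $\mathbf e_1$ is the first unit vector.

In period $i$ the investor picks $\mathbf b(i)$ in the simplex and then sees returns $\mathbf x(i)\in\mathbb R^m_{>0}$. With $G(\mathbf x)=\exp\langle\ln\mathbf x\rangle$, let

$$S_n=\prod_{i\le n}\mathbf b(i)\cdot\mathbf x(i),\qquad S_n^{\rm GM}=\prod_{i\le n}G(\mathbf x(i)),\qquad S_n^{\rm OPT}=\prod_{i\le n}\max_jx_j(i).$$

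**Definition 2.1** (Robustness). A policy is *GM-robust* if $S_n\ge S_n^{\rm GM}$ for all returns and all advice.

We measure wealth in units of GM. Let $W=S/S^{\rm GM}$, and call $\mathbf h=mW\mathbf b$ the *position*. The next relative wealth is $W'=\langle\mathbf h\mathbf x\rangle/G(\mathbf x)$. Define

$$\mathcal H(W)=\{\mathbf h\in\mathbb R^m_{>0}:\ \langle\mathbf h\rangle=W,\ \langle\ln\mathbf h\rangle\ge0\},$$

$$U_0=1,\qquad U_i=\max_{\mathbf g\in\mathcal H(U_{i-1})}\frac{\langle\mathbf g\,\mathbf x(i)\rangle}{G(\mathbf x(i))}. \tag{2}$$

The envelope is $S_n^*=U_nS_n^{\rm GM}$.

**Fact 2.2** ([1, Lemma 3.3 and Theorem A.7]). *A policy is GM-robust if and only if it always chooses $\mathbf h\in\mathcal H(W)$. Every GM-robust policy satisfies $W_i\le U_i$.*

Indeed, AM–GM gives $W'\ge\exp\langle\ln\mathbf h\rangle$, and this is the infimum of $W'$ over $\mathbf x$. All-ones returns then preserve any violation of the floor. The second claim follows by induction, since $\mathbf h\in\mathcal H(W)$ and $W\le U$ imply $(U/W)\mathbf h\in\mathcal H(U)$.

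We call $d=W-1$ and $D=U-1$ the *cushions* of the policy and of the envelope. Both are determined by the past, so the investor knows them.

**Definition 2.3** (Ordinal ratio). An *ordinal policy* sees all past returns and, before each period, a permutation $\pi$ of the assets. The permutation is *correct* if $x_{\pi(1)}\ge\dots\ge x_{\pi(m)}$. Define

$$\rho_m=\inf_{n}\ \sup_{A}\ \inf\ S_n^A/S_n^*.$$

Here $A$ ranges over GM-robust ordinal policies for horizon $n$. The last infimum is over return sequences with correct permutations.

Within each period we index the assets in the predicted order.

## 3 Optimal consistency under rank predictions

We first describe how much a safe position can bet on the top $k$ assets. Define the *exposure*

$$E_k(\mathbf h)=\frac1m\sum_{j\le k}(h_j-\langle\mathbf h\rangle).$$

Summation by parts gives

$$\langle\mathbf h\mathbf x\rangle=\langle\mathbf h\rangle\langle\mathbf x\rangle+\sum_{k=1}^{m-1}(x_k-x_{k+1})E_k(\mathbf h). \tag{3}$$

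A correct ranking says that the gaps $x_k-x_{k+1}$ are nonnegative, and nothing more.

For $q\in(0,1)$ and $D\ge0$, let $\tau\ge0$ solve $qe^{(1-q)\tau}+(1-q)e^{-q\tau}=1+D$. Put

$$N_D(q)=(1-q)(1-e^{-q\tau}),\qquad N_D(0)=N_D(1)=0,\qquad v=v(q)=q(1-q).$$

**Lemma 3.1** (A.1).

1. *For $1\le k<m$ and $q=k/m$, the maximum of $E_k$ over $\mathcal H(1+D)$ is $X_k(D):=(1-q)D+N_D(q)$.*
2. *$N_D$ is concave on $[0,1]$, and $N_D(q)\le\min\{1-q,\ \sqrt{2Dv},\ (6D)^{1/3}v^{2/3}\}$.*
3. *If $0<D\le v/6$, then $N_D(q)\ge\frac12\sqrt{Dv}$, $|N_D'(q)|\le1$, and*
$$N_D'(q)=(\tfrac12-q)\sqrt{2D/v}+O(D/v),$$
*with an absolute implied constant.*

We collect these maximal exposures in one vector. Define the *hedge* $\boldsymbol\nu^D$ and the *tilt* $\mathbf z^D$ by

$$\nu_j^D=m\left[N_D\!\left(\tfrac jm\right)-N_D\!\left(\tfrac{j-1}m\right)\right], \tag{4}$$

$$\mathbf z^D=D(m\mathbf e_1-1)+\boldsymbol\nu^D. \tag{5}$$

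Both have mean zero and are nonincreasing. Moreover $\nu^D_j\ge-1$ and $E_k(\mathbf z^D)=X_k(D)$. Thus $U+\mathbf z^D$ is the least vector that majorizes all of $\mathcal H(U)$. In general it is not safe, so the policy uses as much of the tilt as its own cushion permits.

**Algorithm 1** $\mathrm{MAJ}_{\rm GM}$ (majorant portfolio)

> Initialize $W\leftarrow1$ and $U\leftarrow1$. In each period:
> 1. Receive the ranking and index the assets accordingly.
> 2. Set $D\leftarrow U-1$. If $D=0$, set $\mathbf h\leftarrow1$. Otherwise set $\mathbf h\leftarrow W+t\mathbf z^D$, with the largest $t\ge0$ for which $\mathbf h\in\mathcal H(W)$.
> 3. Hold $\mathbf b=\mathbf h/(mW)$ and observe $\mathbf x$.
> 4. Update $W\leftarrow\langle\mathbf h\mathbf x\rangle/G(\mathbf x)$, and update $U$ by (2).

Each period requires solving $O(m)$ scalar equations; for (2), see [1, Lemma A.5].

Section 4 runs the same algorithm with other mean-zero hedges in (5), so we analyze a general family $(\boldsymbol\nu^D)_{D>0}$. Let

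$$Y_D(\mathbf x)=\max_{\mathbf g\in\mathcal H(1+D)}\langle(\mathbf g-1-D)\,\mathbf x\rangle\ \ge0 .$$

The family *covers* $\mathbf x$ if $\langle\mathbf z^D\mathbf x\rangle\ge Y_D(\mathbf x)$ for all $D>0$. By (3), the hedges (4) cover every correctly ranked return. The next lemma reduces the sequential problem to a condition on one function of one variable.

**Lemma 3.2** (A.2). *Let $\gamma:(0,\infty)\to(0,1]$ be nonincreasing. Put*

$$\psi(D)=\int_0^D\gamma,\qquad s(D)=\psi(D)-D\gamma(D),\qquad\mathbf f^D=mD\mathbf e_1+\boldsymbol\nu^D.$$

*Suppose that for all $D>0$ the vector $1+\gamma(D)\mathbf f^D$ is positive and*

$$I(D):=-\big\langle\ln\big(1+\gamma(D)\mathbf f^D\big)\big\rangle\le s(D). \tag{6}$$

*Then on every sequence of covered returns, Algorithm 1 satisfies $W_i\ge1+\psi(U_i-1)\ge\gamma(\infty)U_i$.*

The cost $I(D)$ is governed by the mean square of the hedge, which we estimate from both sides.

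**Lemma 3.3** (A.3). *Let $\boldsymbol\nu=\boldsymbol\nu^D$ be given by (4).*

1. *$\langle\boldsymbol\nu^2\rangle\le\min\{D(L+2),\,7D^{2/3}\}$. If $D\le1$, then also $\langle\boldsymbol\nu^2\rangle\le D(\ln\frac1D+7)$.*
2. *There is an absolute constant $C_0\ge2$ with the following property. For $\frac1m\le D\le\frac1{100}$, some set $J\subseteq\{2,\dots,m\}$ has $|\nu_j|\le1$ on $J$ and*
$$\frac1m\sum_{j\in J}\nu_j^2\ge D\left(\ln\tfrac1D-C_0\right).$$

These estimates explain (1) informally. Suppose the policy's cushion is $\theta D$. To keep pace on every gap, it needs about $\theta$ times the hedge, which uses $\frac12\theta^2D\ln\frac1D$ of that cushion. This amount is then missing from the bet on the top asset. As a result, $1/\theta$ grows at rate $\frac12\ln\frac1D$ per unit of $\ln D$. Integrating from $D=1/m$ to $D=1$ gives $L^2/4$. The next two theorems make both directions rigorous.

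**Theorem 3.4** (A.4). *For every $m\ge3$ and $n\ge1$, Algorithm 1 with the hedges (4) satisfies:*

1. ***Robustness.*** *$S_n\ge S_n^{\rm GM}$ for all returns and all rankings.*
2. ***Consistency.*** *If the rankings are correct, then $S_n\ge\dfrac{4}{(\ln m+10)^2}\,S_n^*$.*

**Theorem 3.5** (Impossibility result, A.5). *As $m\to\infty$,*

$$\rho_m\le\frac4{L^2}+O\!\left(\frac{\ln L}{L^3}\right).$$

**Remark 3.6.** Randomization does not improve the guarantee on expected wealth. The expected holdings of a randomized GM-robust policy define a deterministic GM-robust policy whose wealth is that expectation.

Theorem 3.4 is most useful when the envelope is far above its worst-case value $S_n^{\rm OPT}/m$. This holds whenever no period has an extreme lone winner.

**Proposition 3.7** (A.6). *Let $\Lambda\ge1$, and suppose that every return vector satisfies*

$$\max_jx_j-\langle\mathbf x\rangle\le\Lambda\,\big\langle|\mathbf x-\langle\mathbf x\rangle|\big\rangle.$$

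*Then $S_n^*\ge S_n^{\rm OPT}/(64\Lambda^2)$. Hence, under correct rankings, Algorithm 1 earns at least*

$$\frac{S_n^{\rm OPT}}{16\Lambda^2(\ln m+10)^2}.$$

## 4 Coarse and imperfect rankings

Weaker advice can be covered by a larger hedge. The following lemma prices the enlargement.

**Lemma 4.1** (A.7). *Let $\Omega\ge1$. Suppose that the hedges have mean zero and satisfy:*

- *for $0<D<1$, $\min_j\nu_j^D\ge-\Omega$ and $\langle(\boldsymbol\nu^D)^2\rangle\le\Omega D(L+2)$;*
- *for $D\ge1$, $\boldsymbol\nu^D=m\mathbf e_1-1$.*

*Then on covered returns, Algorithm 1 earns at least $S_n^*/\big(3\Omega(L+4)^2\big)$.*

**Tier lists.** Fix cuts $0=k_0<k_1<\dots<k_B=m$ with $k_1=1$ and $k_{B-1}=m-1$. A *tier list* splits the assets into $B$ ordered groups of sizes $k_b-k_{b-1}$, so it names a best and a worst asset. It is correct if no asset has a larger return than an asset in an earlier group. Define $\rho(k_1,\dots,k_{B-1})$ as in Definition 2.3. With the odds $o(k)=k/(m-k)$, put

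$$\Omega=\max_{2\le b\le B-1}\sqrt{o(k_b)/o(k_{b-1})}.$$

**Theorem 4.2** (A.8). *For an absolute constant $C$ and all such cuts,*

$$\frac1{3\Omega(L+4)^2}\le\rho(k_1,\dots,k_{B-1})\le\frac C\Omega .$$

The odds ratios of the $B-2$ interior tiers multiply to $(m-1)^2$, so $\Omega\ge(m-1)^{1/(B-2)}$. Since $o(k+1)\le4o(k)$, rounding up cuts that are equally spaced in log-odds attains this bound within a factor $2$. Three consequences follow.

- The best list with at most $B$ tiers is worth $m^{-1/(B-2)}$, up to a factor $O(L^2)$.
- A list with $\lceil L\rceil+2$ well-placed tiers matches a full ranking up to a constant.
- Deciles have $\Omega=\Theta(\sqrt m)$, even with the best and worst asset named. So does a list that ranks the entire top half and, beyond that, names only the worst asset.

In particular, the order of the losers matters even to an investor who cannot sell short.

**Smoothness.** Let $\mathbf x^\downarrow$ be the decreasing rearrangement of $\mathbf x$, and let $0<\eta\le1$. A ranking is *$\eta$-accurate* if, in the predicted order,

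$$x_1=\max_jx_j\qquad\text{and}\qquad E_k(\mathbf x)\ge\eta E_k(\mathbf x^\downarrow)\quad\text{for all }k.$$

That is, the winner is right, and each predicted top-$k$ basket earns at least a share $\eta$ of the excess return of the true one. Let $\rho_m(\eta)$ be the optimal fraction when every ranking is $\eta$-accurate.

**Theorem 4.3** (A.9). *We have $\rho_m(\eta)\ge\eta^2/\big(3(L+4)^2\big)$. For even $m$, we also have $\rho_m(\eta)\le C(\eta^2+1/m)$ with $C$ absolute.*

The square parallels the dependence on the information coefficient in Grinold's mean-variance law [15]. Our policy uses $\eta$. If $\eta$ is unknown, give initial wealth $\frac1{(r+1)(r+2)}$ to the policy tuned to $2^{-r}$, for each $r\ge0$. This preserves robustness and costs a further factor $O(\ln^2(2/\eta))$.

## 5 Conclusion

Under the GM floor, knowing the magnitudes of returns as well as their order is worth a factor $(\frac14+o(1))\ln^2m$ in the worst case. This factor does not grow with the horizon or with the size of the returns. Our results concern frictionless markets. We have not determined $\rho_m$ exactly for fixed $m\ge3$, and the bounds of Section 4 leave a logarithmic gap.

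## A Technical Appendix

### A.1 Proof of Lemma 3.1

*Part 1.* Averaging $\mathbf g$ within the first $k$ coordinates and within the rest preserves $E_k$ and does not decrease $\langle\ln\mathbf g\rangle$. So a maximizer may be taken to have two levels $\beta\ge\alpha$, with $q\beta+(1-q)\alpha=U$.

Along this line, $q\ln\beta+(1-q)\ln\alpha$ decreases in $\beta$, so it vanishes at the maximizer. Hence $\beta=e^{(1-q)\tau}$ and $\alpha=e^{-q\tau}$. The exposure is $(1-q)(U-\alpha)=(1-q)D+N_D(q)$.

*Part 2.* Let $\mathrm{kl}$ denote binary relative entropy. The calculation above applies to any $q\in(0,1)$. It shows that

$$p(q):=q\beta/U=\big(q+D+N_D(q)\big)/U$$

is the largest $p$ with $\mathrm{kl}(q,p)\le\ln U$. Since $\mathrm{kl}$ is jointly convex, $p$ and $N_D$ are concave on $(0,1)$. As $N_D\ge0$, setting the endpoint values to zero preserves concavity.

The bound $N_D\le1-q$ is immediate. For the other two, fix $q$ and vary $\tau$. Then $dD/d\tau=v(\beta-\alpha)$ and $dN/d\tau=v\alpha$, and $N\le v\tau$. Therefore $dD/dN=e^\tau-1\ge e^{N/v}-1$. Integrating gives

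$$D\ge\frac{N^2}{2v}+\frac{N^3}{6v^2},$$

which implies both bounds.

*Part 3.* We have $D=v\int_0^\tau(e^{(1-q)t}-e^{-qt})\,dt$, and the integrand lies between $te^{-t}$ and $te^t$. Thus

$$\tfrac12v\tau^2e^{-\tau}\le D\le\tfrac12v\tau^2e^\tau .$$

At $\tau=1$ the left side exceeds $v/6$. Since $D$ increases with $\tau$, the hypothesis forces $\tau<1$.

With $r=\sqrt{2D/v}$ we get $re^{-\tau/2}\le\tau\le re^{\tau/2}$, so $\tau=r+O(r^2)$. Also

$$N_D(q)\ge(1-e^{-1})v\tau\ge(1-e^{-1})e^{-1/2}\sqrt{2Dv}\ge\tfrac12\sqrt{Dv}.$$

At $(q,p(q))$ the partial derivatives of $\mathrm{kl}$ are $-\tau$ and $U(1/\alpha-1/\beta)$. Implicit differentiation gives

$$1+N_D'(q)=\frac{\tau}{1/\alpha-1/\beta}=e^{(1/2-q)\tau}\,\frac{\tau/2}{\sinh(\tau/2)} .$$

The right side lies in $(0,e^{1/2}]$ and equals $1+(\frac12-q)r+O(r^2)$. □

### A.2 Proof of Lemma 3.2

We prove $W\ge1+\psi(D)$ by induction. If $D=0$, both the policy and the envelope hold the uniform position. Then $W'=U'$, and the claim follows from $\psi(D')\le D'$.

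Let $D>0$, and drop the argument $D$ from $\gamma,s,I,\mathbf f,\mathbf z$. Note that $s\ge0$. By the induction hypothesis,

$$W+\gamma\mathbf z=W-\gamma D+\gamma\mathbf f\ge1+s+\gamma\mathbf f.$$

Concavity of the logarithm and (6) give

$$\langle\ln(1+s+\gamma\mathbf f)\rangle=\ln(1+s)+\Big\langle\ln\Big(1+\frac{\gamma\mathbf f}{1+s}\Big)\Big\rangle\ge\frac{s-I}{1+s}\ge0 .$$

So the algorithm chooses $t\ge\gamma$.

Scale $\mathbf x$ so that $G(\mathbf x)=1$, and put $\delta=\langle\mathbf x\rangle-1\ge0$. Since $\mathbf x$ is covered,

$$U'-U=U\delta+Y_D(\mathbf x)\ge0,\qquad W'-W=W\delta+t\langle\mathbf z\mathbf x\rangle\ge W\delta+\gamma Y_D(\mathbf x).$$

We have $W\ge1+\gamma D\ge\gamma U$. Because $\gamma$ is nonincreasing,

$$W'-W\ge\gamma(D)(D'-D)\ge\psi(D')-\psi(D).$$

This closes the induction. Finally, $1+\psi(D)\ge\gamma(\infty)(1+D)$. □

We record two bounds on $I$. Suppose $\gamma\boldsymbol\nu\ge-\zeta$ with $0\le\zeta<1$. For $w\ge-\zeta$ we have $\ln(1+w)\ge w-\frac{w^2}{2(1-\zeta)}$. Using $\mathbf f\ge\boldsymbol\nu$, $\langle\boldsymbol\nu\rangle=0$ and $\langle\mathbf f\rangle=D$, we obtain

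$$I\le\frac{\gamma^2\langle\boldsymbol\nu^2\rangle}{2(1-\zeta)},\qquad I\le-\gamma D+\frac{\gamma^2\langle\mathbf f^2\rangle}{2(1-\zeta)}. \tag{7}$$

### A.3 Proof of Lemma 3.3

*Part 1.* For a function $M$ on $[0,1]$, write

$$\Delta_jM=M(\tfrac jm)-M(\tfrac{j-1}m),\qquad\mathcal E(M)=m\sum_j(\Delta_jM)^2.$$

Thus $\langle\boldsymbol\nu^2\rangle=\mathcal E(N)$ for $N=N_D$. By Cauchy–Schwarz, each term of $\mathcal E(M)$ is at most the integral of $M'^2$ over its cell.

Suppose $M\ge N$ and $M(0)=M(1)=0$. Then $\mathcal E(N)\le\mathcal E(M)$, because concavity of $N$ gives

$$\sum_j\Delta_jN\,\Delta_j(M-N)=\sum_{k=1}^{m-1}(M-N)(\tfrac km)\,(\Delta_kN-\Delta_{k+1}N)\ge0 .$$

We apply this to three majorants supplied by Lemma 3.1.

First take $M=\sqrt{2Dv}$. Treating the two end cells exactly,

$$\mathcal E\big(\sqrt{2Dv}\big)\le2D\left[2\Big(1-\frac1m\Big)+\int_{1/m}^{1-1/m}\Big(\frac1{4v}-1\Big)dq\right]=D\big(2+\ln(m-1)\big). \tag{8}$$

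Next, with $\hat q=\min\{q,1-q\}$, take $M=(6D)^{1/3}\hat q^{2/3}$. Then $\int M'^2=\frac83(18D^2)^{1/3}\le7D^{2/3}$.

Finally, for $D\le1$, take $M=\min\{(6D)^{1/3}\hat q^{2/3},\sqrt{2D\hat q}\}$. The two branches cross at $\hat q=2D/9$, and

$$\int M'^2=D\left(\tfrac{16}3+\ln\tfrac9{4D}\right)\le D\left(7+\ln\tfrac1D\right).$$

*Part 2.* Let $J$ index the cells contained in $[12D,1-12D]$. On this interval $v\ge6D$. For $j\in J$, the mean value theorem gives $\nu_j=N_D'(q_j)$ for some $q_j$ in cell $j$. By Lemma 3.1 and the identity $(\frac12-q)^2=\frac14-v$, we have $|\nu_j|\le1$ and

$$\nu_j^2=\frac{D}{2v(q_j)}-2D+O\big((D/v(q_j))^{3/2}\big).$$

The functions $D/v$ and $(D/v)^{3/2}$ are at most $1$ and are monotone on each half of the interval. Their Riemann sums therefore differ from their integrals by $O(1/m)=O(D)$. Over $[12D,1-12D]$,

$$\int\frac D{2v}=D\ln\frac{1-12D}{12D},\qquad\int(D/v)^{3/2}=O(D).$$

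The claim follows. □

### A.4 Proof of Theorem 3.4

The choice $t=0$ is feasible whenever $W\ge1$, so robustness follows from Fact 2.2. For consistency we construct a function $\gamma=1/R$ satisfying (6).

Let $\ell(D)=7+\ln\frac1D$ on $[\frac1m,1]$, and $\ell(D)=7D^{-1/3}$ for $D\ge1$. This function is nonincreasing, and $\langle\boldsymbol\nu^2\rangle\le D\ell(D)$ by Lemma 3.3. Put $\ell_0=L+7$ and $\lambda=1+1/\ell_0$, and define

$$R(D)=\begin{cases}1+\ell_0/2,&D<1/m,\\[3pt]\lambda\left(\ell_0+\dfrac12\displaystyle\int_{1/m}^D\frac{\ell(u)}u\,du\right),&D\ge1/m.\end{cases}$$

Then $R$ is nondecreasing. Since $\boldsymbol\nu\ge-1$, we may use (7) with $\zeta=\gamma$.

*Case $D<1/m$.* Here $\nu_1\le\sqrt{2mD}\le\sqrt2$. Therefore

$$\langle\mathbf f^2\rangle=\langle\boldsymbol\nu^2\rangle+mD^2+2D\nu_1\le D(L+3+2\sqrt2)\le D\ell_0 .$$

The second bound in (7) gives $I\le\gamma D\big(-1+\frac{\ell_0}{2(R-1)}\big)=0$.

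*Case $D\ge1/m$.* Here $R\ge\ell_0+1$, so $1/(1-\gamma)\le\lambda$. The first bound in (7) gives $I(D)\le D\phi(D)$, where $\phi=\lambda\ell/(2R^2)$ is nonincreasing. The jump of $\gamma$ at $1/m$ yields

$$s(1/m)=\frac{\ell_0}{m(\ell_0+1)(\ell_0+2)}\ge\frac1{2m(\ell_0+1)}=\frac{\phi(1/m)}m .$$

Beyond $1/m$ we have $s'=DR'/R^2=\phi$. Hence $s(D)\ge D\phi(D)\ge I(D)$.

So Lemma 3.2 applies. It remains to note that

$$R(\infty)=\Big(1+\frac1{L+7}\Big)\Big(\frac{L^2}4+\frac{9L}2+\frac{35}2\Big)\le\frac{L^2+19L+81}4\le\frac{(L+10)^2}4 .\qquad\square$$

### A.5 Proof of Theorem 3.5

The adversary always announces the identity ranking. It uses three kinds of move, which we reuse in A.8 and A.9.

*Opening.* In period 1 both positions are uniform. For any $D_0>0$, a nonincreasing $\mathbf x$ with $\langle\mathbf x\rangle/G(\mathbf x)=1+D_0$ produces $d=D=D_0$.

*Small step.* If $W,U\le2$ and $\mathbf x=1+\varepsilon\mathbf y$ with $\mathbf y\in[-3,3]^m$, then uniformly

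$$d'=d+\varepsilon\langle(\mathbf h-W)\mathbf y\rangle+O(\varepsilon^2),\qquad D'=D+\varepsilon Y_D(\mathbf y)+O(\varepsilon^2). \tag{9}$$

*Closing.* By Lemma 3.1, the policy has

$$h_1/m\le\tfrac1m+d+\sqrt{2d/m}\le(\sqrt d+m^{-1/2})^2,$$

while the envelope can take $g_1/m\ge D$. The return $(M,1,\dots,1)$ therefore gives

$$\limsup_{M\to\infty}\frac{W'}{U'}\le\frac{(\sqrt d+m^{-1/2})^2}{D}. \tag{10}$$

All-ones returns preserve the ratio until the horizon.

Now let $m$ be large. Put

$$D_0=\frac{L^6}m,\qquad D_1=\min\{\tfrac1{100},e^{-C_0-4}\},\qquad c=c(D)=\tfrac12\big(\ln\tfrac1D-C_0\big),\qquad\theta=\frac dD .$$

For $D\in[D_0,D_1]$ we have $c\ge2$ and $2c+2\le L$.

**Claim.** *Let $D\in[D_0,D_1]$ and $\theta\in[L^{-2},1]$. For every $\mathbf h\in\mathcal H(W)$ there is $k\in\{1,\dots,m-1\}$ with*

$$E_k(\mathbf h)\le(\theta-\delta)X_k(D),\qquad\text{where}\quad\delta=\frac{(c-1)\theta^2}{1+L\theta}.$$

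*Proof of the claim.* Note that $0<\delta<\theta$. If the claim fails, some $\gamma\in(\theta-\delta,\theta]$ satisfies $E_k(\mathbf h)\ge\gamma X_k(D)$ for all $k$.

The vector $\tilde{\mathbf h}=W+\gamma\mathbf z^D$ is nonincreasing and has the same sum as $\mathbf h$. Its partial sums are at most those of $\mathbf h$, and hence at most those of $\mathbf h^\downarrow$. So $\mathbf h$ majorizes $\tilde{\mathbf h}$. It follows that $\tilde{\mathbf h}>0$, and Karamata's inequality gives $\langle\ln\tilde{\mathbf h}\rangle\ge\langle\ln\mathbf h\rangle\ge0$.

We now bound $\langle\ln\tilde{\mathbf h}\rangle$ from above. First, $\tilde h_1\le mW\le2m$. For $j\ge2$ write $\tilde h_j=1+w_j$, where

$$w_j=s+\gamma\nu_j,\qquad s=(\theta-\gamma)D\ge0.$$

Since $\nu_1\ge0$ and $\langle\boldsymbol\nu\rangle=0$, we have $\frac1m\sum_{j\ge2}w_j\le s$. On the set $J$ of Lemma 3.3 we have $|w_j|\le s+\gamma\le\theta$, so

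$$\ln(1+w_j)\le w_j-\frac{w_j^2}{2(1+\theta)},\qquad w_j^2\ge\gamma^2\nu_j^2-2s\gamma .$$

Using $\ln(1+w_j)\le w_j$ for the remaining $j\ge2$, we get

$$0\le\frac{\ln(2m)}m+s-\frac{c\gamma^2D-s\gamma}{1+\theta}.$$

Multiply by $(1+\theta)/D$. For large $m$ we have $2\ln(2m)/(mD)\le L^{-4}\le\theta^2$. Therefore

$$(\theta-\gamma)(1+2\theta)\ge c\gamma^2-\theta^2\ge(c-1)\theta^2-2c\theta(\theta-\gamma).$$

As $2c+2\le L$, this gives $\theta-\gamma\ge\delta$, a contradiction. This proves the claim.

The adversary opens with $d=D=D_0$. While $D\le D_1$ and $\theta\ge L^{-2}$, it takes $k$ from the claim and makes a small step with $\mathbf y$ the indicator of $\{1,\dots,k\}$. The claim remains applicable because $\theta\le1$ by Fact 2.2 and $D$ never decreases.

In (9) the two rates are $E_k(\mathbf h)$ and $X_k(D)\ge D_0/m$. So this phase ends within $O_m(1/\varepsilon)$ steps, uniformly over policies.

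Let $R=1/\theta=D/d$, and consider the potential

$$\Psi=R+L\ln R+(c(D)-1)^2 .$$

It is a smooth function of $(d,D)$ near the compact region in which steps are taken. Put $\gamma_k=E_k(\mathbf h)/X_k(D)$. By (9), one step changes $\Psi$ by

$$\frac{\varepsilon X_k(D)}D\left[\frac{(1+L\theta)(\theta-\gamma_k)}{\theta^2}-(c-1)\right]+O_m(\varepsilon^2).$$

The bracket is nonnegative by the claim. Choose $\varepsilon=\varepsilon(m)$ so small that $\Psi$ falls by at most $1$ in total and the final $D$ is at most $2D_1$.

Initially $\Psi=1+(c(D_0)-1)^2=L^2/4-O(L\ln L)$. At the end, either $R>L^2$, or $R\le L^2$ and $D\in[D_1,2D_1]$. In the second case $\Psi\le R+2L\ln L+O(1)$. In both cases,

$$R\ge L^2/4-O(L\ln L).$$

The adversary now closes. Since $mD\ge L^6$, the right side of (10) is at most

$$(R^{-1/2}+L^{-3})^2\le\frac4{L^2}+O\!\left(\frac{\ln L}{L^3}\right).$$

The number of periods used is bounded in terms of $m$ alone. □

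### A.6 Proof of Proposition 3.7

Let $\kappa=1/(2\Lambda)$, $a=\kappa^2/16$ and $P=S^{\rm OPT}/S^{\rm GM}\ge1$. We show by induction that

$$D\ge a(P-2+1/P). \tag{11}$$

This implies $U\ge aP$, which is the first assertion. The second then follows from Theorem 3.4.

Initially (11) holds with equality. Scale the next return so that $G(\mathbf x)=1$, and relabel so that $x_1$ is largest. Put $\mu=x_1-1$ and $\delta=\langle\mathbf x\rangle-1$. Let $\mathbf w$ be half of the centered version of the vector $\operatorname{sign}(\mathbf x-\langle\mathbf x\rangle)$. Then $|w_j|\le1$ and $\langle\mathbf w\rangle=0$, and the hypothesis gives $\langle\mathbf w\mathbf x\rangle\ge\kappa(\mu-\delta)$.

For $0\le b\le1$ we have $1+b^2\pm b\mathbf w\ge e^{\pm b\mathbf w}$. So both vectors on the left have nonnegative mean logarithm.

Taking the minus sign, AM–GM gives $\langle(1+b^2-b\mathbf w)\mathbf x\rangle\ge1$. Hence $(1+b^2+b\kappa)\delta\ge b(\kappa\mu-b)$. The choice $b=\frac\kappa2\min\{\mu,1\}$ yields

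$$\delta\ge2a\mu\min\{\mu,1\}.$$

Now put $p=1-1/P$ and $b=\sqrt a\,p$. By (11), $D\ge aPp^2\ge b^2$. So the position $1+b^2+b\mathbf w+m(D-b^2)\mathbf e_1$ lies in $\mathcal H(U)$, and

$$D'-D\ge\delta+b\kappa(\mu-\delta)+(D-b^2)\mu\ge\frac\delta2+\mu(D-b^2+b\kappa).$$

Since $b\kappa=4ap$ and $b^2\le ap$, this is at least $a\mu\min\{\mu,1\}+a\mu(Pp^2+2p)$.

Meanwhile $P'=P(1+\mu)$, so the right side of (11) increases by

$$a\mu\Big(P-\frac1P\Big)+\frac{a\mu^2}{P(1+\mu)}\le a\mu(Pp^2+2p)+a\mu\min\{\mu,1\}.$$

This closes the induction. □

### A.7 Proof of Lemma 4.1

Let $K=2\Omega(L+3)$ and $\gamma=1/R$, where

$$R(D)=\begin{cases}K,&D<1/m,\\ K\big(2+\tfrac12\ln(mD)\big),&1/m\le D<1,\\ 3K(2+L/2),&D\ge1.\end{cases}$$

Then $\gamma\boldsymbol\nu\ge-\frac12$, so (7) applies with $\zeta=\frac12$. We check (6) on each range.

For $D<1/m$, we have $\langle\mathbf f^2\rangle\le2\langle\boldsymbol\nu^2\rangle+2mD^2\le KD$. Thus $I\le0$.

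For $1/m\le D<1$, we have $I\le D\phi(D)$, where $\phi=K/(2R^2)$ is nonincreasing. Also $s(1/m)=1/(2Km)\ge\phi(1/m)/m$ and $s'=\phi$. Thus $s\ge D\phi\ge I$.

For $D\ge1$, the jump of $\gamma$ at $1$ gives $s\ge2\gamma$. Since $\mathbf f\ge-1$, we have $I\le-\ln(1-\gamma)\le2\gamma$.

Lemma 3.2 now applies, with $R(\infty)=3\Omega(L+3)(L+4)$. □

For $D\ge1$, these hedges give $\langle\mathbf z^D\mathbf x\rangle=U(x_1-\langle\mathbf x\rangle)$. This is at least $Y_D(\mathbf x)$ whenever $x_1$ is the largest return. So in A.8 and A.9, covering needs to be checked only for $D<1$.

### A.8 Proof of Theorem 4.2

*Chords.* Consider an interior tier with cuts $k^-<k^+$. Write $o(k^\pm)=\bar o\,\Omega_0^{\pm1}$, so that $1<\Omega_0\le\Omega$. For $o=q/(1-q)$, the function

$$\tfrac12\big(q\,\bar o^{-1/2}+(1-q)\,\bar o^{1/2}\big)=\sqrt v\,\cosh\big(\tfrac12\ln(o/\bar o)\big)$$

is affine in $q$. Hence the chord of $\sqrt v$ across the tier is

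$$\chi(q)=\sqrt v\;\frac{\cosh(\frac12\ln(o/\bar o))}{\cosh(\frac12\ln\Omega_0)} . \tag{12}$$

The denominator lies between $\frac12\sqrt{\Omega_0}$ and $\sqrt{\Omega_0}$. In particular, $\chi\ge\sqrt{v/\Omega}$.

*Lower bound.* Fix $0<D<1$. Let $k^*$ be the first of $k_1,\dots,k_{B-1}$ with $2\Omega D\,o(k^*)\ge1$. If there is none, let $k^*=m-1$. Let $M$ be the piecewise linear interpolant of $\sqrt{2\Omega Dv}$ at $0$, at $1$, and at the points $k_b/m$ with $k_b\le k^*$. Set $\nu_j^D=m\Delta_jM$.

This hedge has mean zero and is constant on tiers, so a tier list suffices to implement the policy. We check the two size conditions of Lemma 4.1, and then covering.

Averaging slopes does not increase their mean square. So (8) gives $\langle\boldsymbol\nu^2\rangle\le\Omega D(L+2)$.

By concavity, the smallest slope is the last one, $-\sqrt{2\Omega D\,o(k^*)}$. Its absolute value is at most $\Omega$ in each of the three possible cases:

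- If no cut qualifies, it is less than $1$.
- If $k^*=1$, it is at most $\sqrt\Omega$, because $m\ge3$ and $D<1$.
- Otherwise the preceding cut does not qualify, and the odds grow by at most $\Omega^2$ between consecutive cuts.

On $[1/m,k^*/m]$, (12) gives $M\ge\sqrt{2Dv}\ge N_D$. If $k^*<m-1$, then beyond $k^*/m$ we have $M\ge1-q\ge N_D$. Thus $E_k(\mathbf z^D)\ge X_k(D)$ for all $k$. Under a correct tier list, sorting within tiers makes $\mathbf x$ nonincreasing and leaves $\mathbf z^D$ unchanged. By (3), $\mathbf x$ is covered, and Lemma 4.1 gives the bound.

For the upper bound we use a lemma that also serves in A.9.

**Race lemma.** *Fix advice under which all nonincreasing returns are valid. Fix $1\le k<m$, $v=v(k/m)$ and $0<\omega\le\frac16$. Suppose that for every $d\in[0,1]$ and $\mathbf h\in\mathcal H(1+d)$ there is $\mathbf y\in[-3,3]^m$ such that $1+\varepsilon\mathbf y$ is valid for $0<\varepsilon<\frac13$, and*

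$$\langle(\mathbf h-W)\mathbf y\rangle\le C_1(d+\omega v),\qquad Y_D(\mathbf y)\ge X_k(D)\ \text{ for all }D.$$

*Then the optimal fraction is at most $C_2\big(\omega+\frac1{mv}\big)$, where $C_2$ depends only on $C_1$.*

*Proof.* Open with $d=D=\omega v$, and take small steps along $\mathbf y$ while $D\le v/6$. By (9) and Lemma 3.1, each step raises $\sqrt D$ by at least $\varepsilon\sqrt v/4-O(\varepsilon^2)$. Here the error terms may depend on $m$ and $\omega$.

For small $\varepsilon$ there are therefore at most $2/\varepsilon$ steps. Each multiplies $d+\omega v$ by at most $1+C_1\varepsilon+O(\varepsilon^2)$. At the end, $d\le3e^{2C_1}\omega v$ and $D>v/6$. Closing as in (10) bounds the fraction by $12(d+1/m)/v$. This proves the lemma.

*Upper bound.* We may assume $\Omega\ge6$. Take a tier with $\Omega_0=\Omega$. Since $o(k+1)\le4o(k)$, some $k$ strictly inside it has $o(k)\in[\bar o/2,2\bar o]$. Let $v=v(k/m)$.

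Given $\mathbf h$, let $\mathbf y$ be the indicator of the first $k^-$ assets together with the $k-k^-$ assets of this tier on which $\mathbf h$ is smallest. The tier list is correct for $1+\varepsilon\mathbf y$, and $Y_D(\mathbf y)=X_k(D)$.

By the choice of assets, $\langle(\mathbf h-W)\mathbf y\rangle$ is at most the linear interpolation of $E_{k^-}(\mathbf h)$ and $E_{k^+}(\mathbf h)$ at $k$. Lemma 3.1 and (12) give

$$\langle(\mathbf h-W)\mathbf y\rangle\le d+\sqrt{2d}\,\chi(k/m)\le d+3\sqrt{dv/\Omega}\le3(d+v/\Omega).$$

Both $o(k)$ and $1/o(k)$ are at least $\Omega/(2m)$. Hence $v\ge\frac14\min\{o(k),1/o(k)\}\ge\Omega/(8m)$. The race lemma with $\omega=1/\Omega$ completes the proof. □

### A.9 Proof of Theorem 4.3

*Lower bound.* For $D<1$ use the hedge $\boldsymbol\nu/\eta$, where $\boldsymbol\nu$ is given by (4). It satisfies the size conditions of Lemma 4.1 with $\Omega=\eta^{-2}$. Applying (3) with the two vectors exchanged,

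$$\langle\boldsymbol\nu\mathbf x\rangle=\sum_k(\nu_k-\nu_{k+1})E_k(\mathbf x)\ge\eta\langle\boldsymbol\nu\mathbf x^\downarrow\rangle .$$

Also $x_1=x_1^\downarrow$. So the new tilt earns at least as much on $\mathbf x$ as the original tilt earns on $\mathbf x^\downarrow$. The latter is at least $Y_D(\mathbf x^\downarrow)=Y_D(\mathbf x)$. Hence $\mathbf x$ is covered, and Lemma 4.1 applies.

*Upper bound.* Let $m$ be even and put $\omega=\eta^2+1/m$. We may assume $\eta,\omega\le\frac16$.

Given $\mathbf h$, split the assets $2,\dots,m-1$ into consecutive pairs. In each pair, let $\boldsymbol\xi$ equal $+1$ on an asset with the smaller position and $-1$ on the other. Set $\xi_1=\xi_m=0$, and let

$$\mathbf y=\boldsymbol\xi+(3,\ \underbrace{3\eta,\dots,3\eta}_{m/2-1},\ \underbrace{-3\eta,\dots,-3\eta}_{m/2-1},\ -3).$$

This vector has mean zero, and its first entry is the largest. For $1\le k<m$ write $\hat k=\min\{k,m-k\}$. The $k$-th partial sum of $\mathbf y$ is at least $2+3\eta(\hat k-1)\ge3\eta\hat k$, while that of $\mathbf y^\downarrow$ is at most $3\hat k$. So the identity ranking is $\eta$-accurate for $1+\varepsilon\mathbf y$.

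Half of the entries of $\mathbf y$ are at least $\frac12$, and the others are at most $-\frac12$. Placing the two-level maximizer of A.1 on the positive half shows that $Y_D(\mathbf y)\ge X_{m/2}(D)$.

For the policy, $\langle(\mathbf h-W)\boldsymbol\xi\rangle\le0$ by construction. The vector $\mathbf y-\boldsymbol\xi$ is nonincreasing, with gaps only at $k=1$, $m/2$ and $m-1$. By (3) and Lemma 3.1,

$$\langle(\mathbf h-W)\mathbf y\rangle\le6\big(d+\sqrt{2d/m}\big)+6\eta\big(d+\sqrt{d/2}\big)=O(d+\omega).$$

The race lemma with $k=m/2$ and $v=\frac14$ gives $\rho_m(\eta)=O(\eta^2+1/m)$. □
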